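\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[numbers]{natbib}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{definition}{Definition}
\newtheorem*{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Rf}{\mathcal{R}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Mcoll}{\mathfrak{M}}

\title{Limits of Generalized Information Criteria\\ for Fused Sparse Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Generalized Information Criterion (GIC) of Mendes and Pinto charges each model subspace a fixed multiple of its squared compatibility constant with respect to a norm. We ask how well it can perform when both the norm and the multiplier are chosen optimally.
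We consider $n$ observations of a Gaussian mean that is sparse and piecewise constant on a graph with $p$ vertices. The levels of its pieces are at least $\sqrt{b/n}$ apart from each other and from zero. Exhaustive minimization must return the true model with probability at least $1-1/p$, uniformly over such means.
The smallest $b$ at which some norm succeeds has exact order $\sqrt p\log p$ on the cubic grid and $p^2\log p$ on the complete graph. On the square grid it has order at most $\log^3p$.
Penalties of other forms succeed at order $\log p$ on both grids and $\log^2p$ on the complete graph.
The lower bounds hold for every norm and come from clique minors. An explicit norm attains them on the cubic grid and the complete graph.
\end{abstract}

\section{Introduction}

\subsection{Overview}
In this paper we show how far the criterion of \citet{mp} can be improved by a better choice of norm, for one standard type of structured sparsity. Their proposal is to describe the structure by a norm $\Phi$ and to penalize a model subspace $\M$ by $a_n\Psi^2(\M)$, where $\Psi(\M)$ is the largest ratio of $\Phi$ to the Euclidean norm on $\M$. For the $L_1$, group and nuclear norms, $\Psi^2$ is the number of variables, the number of groups and the rank.

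For other structures it is less clear which norm to use, and a poor result might be blamed on a poor choice. We remove this ambiguity by optimizing over all norms. Our models are those of the fused LASSO: the parameter is constant on some connected clusters of a graph and zero elsewhere. The answer depends on the topology of the graph. For a planar image, a suitable norm loses at most a logarithmic factor in signal strength. For a volume, or an image with two layers, every norm loses a power of $p$.

The reason is geometric. The penalty of a model is the squared length of a single vector $z$ in that model. Passing to a submodel saves at most the squared distance from $z$ to the submodel, and every such saving must exceed the noise level if the criterion is not to overfit. When $h$ clusters of comparable size touch pairwise, any two can be merged, so $z$ must take $h$ well separated real values. This forces a penalty of order at least $h^3$ on a model of dimension $h$, and weak signals are then underfitted. In the plane, five values suffice to distinguish neighboring clusters.

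\subsection{Literature review}
Information criteria for large collections of models add a term that accounts for the number of competitors. This is the principle behind the penalties of \citet{bm}, the extended BIC \citep{cc} and the criteria of \citet{kj}. \citet{skm} study a BIC for trace regression. \citet{mp} replace counting by the subspace compatibility constant of \citet{nrwy}. For decomposable norms with extreme points of unit length, \citet{ef} construct a subadditive, integer valued measure of complexity, which helps explain why counts appear in the classical examples.

The models we study originate in the fused LASSO \citep{fused} and, for the complete graph, in the clustered LASSO \citep{she}. The closest earlier work on them is by \citet{fg}. They analyze an $L_0$ penalty on edges and show that its total variation relaxation need not attain the same estimation rate. Other limitations of convex regularization are given by \citet{oymak} and \citet{bellec}. Those lower bounds concern estimators that solve a convex program. The GIC refits every model without shrinkage and searches exhaustively, so they do not apply to it. We know of no earlier lower bound for compatibility constants used as penalties.

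Several ingredients have precedents. On coordinate subspaces, $\Psi^2$ is a maximum of additive set functions, as is the lower combinatorial envelope of \citet{ob}. Finding a unit vector far from a family of hyperplanes is a plank problem; see \citet{jp}. The clique minor in a grid with two layers is folklore, and \citet{wood} studies clique minors of grids in general. Our construction in the cube uses the idea of folding a circuit layout into three dimensions \citep{lr}.

\subsection{Contribution}
We answer three questions: (a) how much signal does the GIC need under the best norm? (b) which norm attains this amount? (c) is the loss shared by other information criteria?

Let $b^*(G)$ be the smallest squared separation between levels, in units of $1/n$, at which some GIC recovers every fused sparse model on $G$ with probability $1-1/p$. Here the data are Gaussian, the search is exhaustive, and one multiplier $a_n$ is used for all models. If $G$ has maximum degree at most $D$ and a clique minor of order $h$, we prove
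\[
c\,\frac{h^3}{p}\log p\ \le\ b^*(G)\ \le\ C\sqrt{pD^3}\,\log p .
\]
For planar graphs we prove $b^*(G)\le CD\log^3p$. These bounds give the following comparison.
\begin{center}
\begin{tabular}{lcc}
\hline
Graph & GIC with the best norm & Penalty of another form\\
\hline
Square grid & $O(\log^3p)$ & $O(\log p)$\\
Square grid with two layers & $\asymp\sqrt p\,\log p$ & $O(\log p)$\\
Cubic grid & $\asymp\sqrt p\,\log p$ & $O(\log p)$\\
Complete graph & $\asymp p^2\log p$ & $O(\log^2p)$\\
\hline
\end{tabular}
\end{center}
On the complete graph, a lower bound of order $p^{2/3}$ remains valid even when $a_n$ may vary with the dimension of the candidate model.

For the square grid we leave a gap between $\log p$ and $\log^3p$. Our lower bounds do not cover a search restricted to a data dependent regularization path.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $u_\M$ for the orthogonal projection of $u$ on a subspace $\M$, and $d(u,\M)=\|u-u_\M\|$. The dual of a norm $\Phi$ is $\Phi^*$. The indicator vector of a set $B$ is $\mathbf 1_B$, and $[m]=\{1,\dots,m\}$. The letters $c$ and $C$ denote positive absolute constants that may change between lines, and $\asymp$ means equality up to such constants. We let $q_\alpha$ be the upper $\alpha$-quantile of the $\chi^2_1$ distribution. For $\alpha\le1/4$ it satisfies $q_\alpha\ge1$ and $q_\alpha\ge c\log(1/\alpha)$.

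\section{Problem Formulation}
Let $G=(V,E)$ be a simple graph with $p\ge4$ vertices and maximum degree at most $D$, where $D\ge1$. We observe $Z_1,\dots,Z_n\in\R^V$ with mean $\theta^*$ and use the loss
\[
\Loss(\theta)=\frac1{2n}\sum_{k=1}^n\|Z_k-\theta\|^2 .
\]
This loss satisfies restricted strong convexity with zero tolerance and any radius.

\begin{definition}[Fused Sparse Model]
A model is a subspace $\M=\operatorname{span}\{\mathbf 1_{B_1},\dots,\mathbf 1_{B_k}\}$, where the clusters $B_1,\dots,B_k$ are disjoint, nonempty and connected in $G$. Its support is their union and has size $s(\M)$. The collection $\Mcoll_G$ consists of all models, including $\{0\}$.
\end{definition}

The \emph{levels} of $\theta\in\M$ are its $k$ values on the clusters. We identify a vertex $i$ with the constraint $\theta_i=0$ and an edge $ij$ with the constraint $\theta_i=\theta_j$. For any subspace $\M$, let $H(\M)\subseteq V\cup E$ be the set of constraints violated by some element of $\M$. Because clusters are connected, a model is exactly the solution set of the constraints outside $H(\M)$.

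\subsection{Generalized Information Criteria}
\begin{definition}[Subspace Compatibility Constant]
For a norm $\Phi$ and a nonzero subspace $\M$, let $\Psi(\M)=\max\{\Phi(u):u\in\M,\ \|u\|=1\}$. We set $\Psi(\{0\})=0$.
\end{definition}

Given $a_n>0$, the criterion of \citet{mp} is
\[
GIC_{a_n}(\M)=\min_{\theta\in\M}\Loss(\theta)+a_n\Psi^2(\M).
\]
As in their proofs and examples, $a_n$ is the same for all candidates. Their definition also mentions dependence on the dimension of $\M$, and Theorem~\ref{thm:dimension} addresses that reading.

We place no restriction on $\Phi$. Every norm is decomposable with respect to the pair $(\M,\{0\})$, and the second member of the pair does not enter the criterion. Decomposability in this sense cannot by itself guarantee correct selection. For example, the Euclidean norm has $\Psi=1$ on all nonzero models, so its GIC never prefers a nonzero model to a larger one. The general form of \citep[Theorem~1]{mp} therefore needs a further condition on the norm. Our question is what the best norm can achieve.

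\subsection{Selection threshold}
\begin{definition}[Separation]
A vector $\theta$ is $b$-separated in a model $\M$ with $k$ clusters if $\theta\in\M$ and the $k+1$ numbers consisting of its levels and zero are pairwise at least $\sqrt{b/n}$ apart.
\end{definition}

\begin{definition}[Selection Threshold]
A criterion is reliable at $b>0$ if, for every $\M_*\in\Mcoll_G$ and every $\theta^*$ that is $b$-separated in $\M_*$, its unique minimizer over $\Mcoll_G$ is $\M_*$ with probability at least $1-1/p$. The threshold $b^*(G)$ is the infimum of the $b$ at which $GIC_{a_n}$ is reliable for some deterministic $\Phi$ and $a_n$.
\end{definition}

\section{Main Results}
\subsection{Assumptions}
The first assumption is in force throughout the paper. The other two are used separately.

\begin{assumption}[B1]
The observations $Z_1,\dots,Z_n$ are independent $N(\theta^*,I_p)$ vectors.
\end{assumption}

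\begin{assumption}[B2]
There are $h$ disjoint, nonempty, connected vertex sets, of total size $v$, any two of which are joined by an edge.
\end{assumption}

This says that $G$ has a clique minor of order $h$ that uses $v\le p$ vertices.

\begin{assumption}[B3]
The clusters of every model can be colored with $\chi$ colors so that clusters joined by an edge have different colors.
\end{assumption}

Deleting vertices and contracting connected sets preserve planarity. By the five color theorem, planar graphs therefore satisfy (B3) with $\chi=5$.

\subsection{Lower bounds for every norm}

\begin{theorem}[Clique Minor Bound]\label{thm:lower}
Suppose (B1) and (B2) hold. Let $\Phi$ be any norm, $a_n>0$ and $0<\alpha\le1/4$. Suppose that, for every $\M_*\in\Mcoll_G$ and every $\theta^*$ that is $b$-separated in $\M_*$, the model $\M_*$ minimizes $GIC_{a_n}$ over $\Mcoll_G$ with probability at least $1-\alpha$. Then
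\[
b\ \ge\ \frac{q_\alpha}{20000}\,\frac{h^3}{v}.
\]
In particular, $b^*(G)\ge c\,(h^3/v)\log p$.
\end{theorem}

Taking $h=v=1$ gives $b^*(G)\ge c\log p$ for every graph. The factor $h^3/v$ is already present at error probability $1/4$. The proof uses only models with at most $h$ clusters and at most $v$ nonzero coordinates, so restricting the true and candidate models to those sizes does not help.

\begin{theorem}[Multipliers Depending on Dimension]\label{thm:dimension}
Suppose (B1) holds and $G$ is complete. Let $\Phi$ be any norm and $a_n(\cdot)$ any positive function. If the criterion with penalty $a_n(\dim\M)\Psi^2(\M)$ is reliable at $b$, then $b\ge c\,p^{2/3}$.
\end{theorem}

We do not claim that the exponent $2/3$ is sharp.

\subsection{Constructing the norm}
The next result matches Theorem~\ref{thm:lower} whenever $G$ has a clique minor of order at least $c\sqrt{pD}$.

\begin{theorem}[An Explicit Norm]\label{thm:upper}
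Suppose (B1) holds, and set
\begin{equation}\label{eq:norm}
\Phi(\theta)=\sum_{i\in V}|\theta_i|+\frac1D\sum_{ij\in E}|\theta_i-\theta_j|+\frac1p\sum_{\{i,j\}\subseteq V}|\theta_i-\theta_j|,
\qquad a_n=\frac{64\sqrt{pD^3}\,\log p}{n}.
\end{equation}
Then $GIC_{a_n}$ is reliable at $b=C\sqrt{pD^3}\,\log p$.
\end{theorem}

The first two terms form a fused LASSO norm. The third is the clustered LASSO term of \citet{she} and includes pairs that are not neighbors. It raises the cost of splitting a large cluster along a small cut.

When few colors suffice, a different construction does much better.

\begin{theorem}[Norms from Colorings]\label{thm:planar}
Suppose (B1) and (B3) hold. There are a norm $\Phi$ and a multiplier $a_n$ for which $GIC_{a_n}$ is reliable at $b=C\chi^2D\log^3p$.
\end{theorem}

This norm is a maximum over all models, and we make no claim that it can be computed efficiently.

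\subsection{Penalties of other forms}
The following benchmark uses standard counting and entropy penalties, in the spirit of \citep{bm,fg}. It shows that the polynomial losses in our examples are due to the form $a_n\Psi^2$.

\begin{proposition}\label{prop:benchmark}
Suppose (B1) holds.
\begin{enumerate}
\item[(i)] The criterion with penalty $32n^{-1}(\log p)|H(\M)|$ is reliable at $b=CD\log p$.
\item[(ii)] The criterion with penalty $16n^{-1}(\log p)\sum_B|B|\log(ep/|B|)$, where the sum runs over the clusters of $\M$, is reliable at $b=C\log^2p$.
\end{enumerate}
\end{proposition}

\section{Examples}
\subsection{Images with one or two layers}
The grid $[m]^2$ is planar and has $D=4$. Theorems~\ref{thm:lower} and~\ref{thm:planar} give
\[
c\log p\le b^*([m]^2)\le C\log^3p .
\]
Now take $G=[m]^2\times[2]$, so that $p=2m^2$ and $D=5$. For $k\in[m]$ let
\[
B_k=\{(k,y,1):y\in[m]\}\cup\{(x,k,2):x\in[m]\}.
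\]
These sets are disjoint. The edge from $(k,l,1)$ to $(k,l,2)$ connects the two parts of $B_k$ when $k=l$, and joins $B_k$ to $B_l$ otherwise. Thus (B2) holds with $h=m$ and $v=p$. Theorems~\ref{thm:lower} and~\ref{thm:upper} give
\[
b^*([m]^2\times[2])\asymp\sqrt p\,\log p .
\]

The dependence on $D$ in Theorem~\ref{thm:upper} is also sharp. Replace each vertex of this graph by a clique of size $t$, and join the cliques of neighboring vertices completely. Then $p=2m^2t$ and we may take $D=6t$. The $t$ disjoint copies of each $B_k$ give $h=mt$, so $h^3/p\asymp\sqrt{pD^3}$.

\subsection{Volumes}
Let $G=[m]^3$ with $m\ge4$, and put $r=\lfloor\sqrt{m/2-1}\rfloor$. For $i,j\in\{0,\dots,r-1\}$ and $k,l\in[r^2]$, write $t_{ij}=2(ir+j)$ and define subsets of $\mathbb Z^3$ by
\begin{align*}
P_{ik}&=\bigcup_{j}\{(x,k,t_{ij}):0\le x\le2r^2\}\ \cup\ \{(0,k,z):t_{i0}\le z\le t_{i,r-1}\},\\
Q_{jl}&=\bigcup_{i}\{(2l,y,t_{ij}+1):-j\le y\le r^2\}\ \cup\ \{(2l+1,-j,z):0\le z<2r^2\}.
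\end{align*}
Each set is connected, since each of its horizontal lines meets or is adjacent to its vertical line.

The sets are disjoint. A point of $P_{ik}$ determines $k$ by its second coordinate and $i$ by its height. A point of $Q_{jl}$ determines $l$ by its first coordinate. It determines $j$ by its height if the first coordinate is even, and by its second coordinate otherwise. Finally, points of $P_{ik}$ have $y\ge1$ and either even height or $x=0$, whereas points of $Q_{jl}$ with $y\ge1$ have odd height and $x\ge2$.

Every $P_{ik}$ is joined to every $Q_{jl}$ by the edge from $(2l,k,t_{ij})$ to $(2l,k,t_{ij}+1)$. Hence the $r^3$ sets $P_{ik}\cup Q_{ik}$ are connected and pairwise joined. They fit in a cube of side $2r^2+2\le m$. After a translation, (B2) holds with $h=r^3\ge c\sqrt p$, and
\[
b^*([m]^3)\asymp\sqrt p\,\log p .
\]
The best GIC thus needs levels separated by order $p^{1/4}\sqrt{\log p/n}$. By Proposition~\ref{prop:benchmark}, counting violated constraints succeeds at order $\sqrt{\log p/n}$.

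\subsection{Clustering of means}
On the complete graph $K_p$, a model records which means are zero and which are equal. The singletons satisfy (B2) with $h=v=p$, and $D=p-1$. Hence
\[
b^*(K_p)\asymp p^2\log p .
\]
Here \eqref{eq:norm} is a clustered LASSO norm, so that norm is optimal among all norms up to a constant. The entropy penalty of Proposition~\ref{prop:benchmark} succeeds at order $\log^2p$.

\section{Proofs}
Put $\mu=\sqrt n\,\theta^*$ and $y=n^{-1/2}\sum_kZ_k=\mu+w$, where $w\sim N(0,I_p)$. After multiplying by $2n$ and dropping a term common to all models, each criterion becomes
\begin{equation}\label{eq:criterion}
d^2(y,\M)+\pi(\M),
\end{equation}
where $\pi$ is $2n$ times the penalty. Separation means that the levels of $\mu$, together with zero, are pairwise at least $\sqrt b$ apart.

\subsection{Proof of Theorem~\ref{thm:lower}}
The first lemma limits the increments of a compatibility constant. The second describes the increments that correct selection requires.

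\begin{lemma}\label{lem:witness}
For every norm $\Phi$ and subspace $\M$, there is $\zeta$ with $\Phi^*(\zeta)\le1$ such that $z=\zeta_\M$ satisfies $\|z\|=\Psi(\M)$ and
\[
\Psi^2(\M)-\Psi^2(\M')\le d^2(z,\M')\qquad\text{for every subspace }\M'\subseteq\M .
\]
\end{lemma}
\begin{proof}
Write $\Phi(u)=\max_{\Phi^*(\zeta)\le1}\langle\zeta,u\rangle$ and exchange the maxima in the definition of $\Psi$. This gives $\Psi(\M)=\max_{\Phi^*(\zeta)\le1}\|\zeta_\M\|$. For a maximizer $\zeta$ we have $\Psi^2(\M')\ge\|\zeta_{\M'}\|^2=\|z\|^2-d^2(z,\M')$.
\end{proof}

\begin{lemma}\label{lem:necessary}
Let $\pi$ be any penalty with $\pi(\{0\})=0$, and let $0<\alpha\le1/4$. Suppose the true model minimizes \eqref{eq:criterion} with probability at least $1-\alpha$ for all $b$-separated parameters. Let $\M'\subset\M$ be models whose dimensions differ by one.
\begin{enumerate}
\item[(i)] We have $\pi(\M)-\pi(\M')\ge q_\alpha$.
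\item[(ii)] If $\M'$ is obtained by deleting a cluster $B$ of $\M$, then $\pi(\M)-\pi(\M')\le4b|B|$.
\end{enumerate}
Consequently $\pi(\M)\le4b\,s(\M)$ for every model.
\end{lemma}
\begin{proof}
Put $\delta=\pi(\M)-\pi(\M')$. If $\M'$ is the true model, then $d^2(y,\M')-d^2(y,\M)$ has the $\chi^2_1$ distribution. It must be at most $\delta$ with probability at least $1-\alpha$, which proves (i).

For (ii), let $\mu$ have level $\sqrt b$ on $B$ and levels $2\sqrt b,3\sqrt b,\dots$ on the other clusters of $\M$. Then
\[
d^2(y,\M')-d^2(y,\M)=\big(\sqrt{b|B|}+\xi\big)^2,\qquad \xi\sim N(0,1).
\]
This must be at least $\delta$ with probability at least $3/4$. If $\delta>4b|B|$, that event implies $|\xi|\ge\sqrt\delta/2\ge1/2$, by (i). But $\Pr(|\xi|\ge1/2)<0.62$, which proves (ii). Deleting the clusters one at a time gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
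Rescale $\Phi$ so that $\pi=\Psi^2$, and write $q=q_\alpha$. For $j\ge0$, let $h_j$ be the number of sets in (B2) with size in $[2^j,2^{j+1})$. Fix $j$ with $h_j\ge1$, and let $\M$ be the model whose clusters are these sets. Let $z$ be given by Lemma~\ref{lem:witness}. Denote its levels by $z_k$ and the cluster sizes by $n_k$.

Deleting one cluster gives a submodel of codimension one. So does merging any two clusters, because their union is connected by (B2). The squared distances from $z$ to these submodels are
\[
n_kz_k^2\qquad\text{and}\qquad\frac{n_kn_l}{n_k+n_l}(z_k-z_l)^2 .
\]
By Lemmas~\ref{lem:witness} and~\ref{lem:necessary}(i), all of them are at least $q$. The levels of $z$, together with zero, are therefore pairwise at least $\eta=(q/2^{j+1})^{1/2}$ apart.

Among the $k$ levels of smallest absolute value, at least $k/2$ have the same sign. Hence the $k$th smallest absolute value is at least $k\eta/2$, and
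\[
\pi(\M)=\|z\|^2\ge2^j\sum_{k=1}^{h_j}\frac{k^2\eta^2}{4}\ge\frac{q\,h_j^3}{24}.
\]
Lemma~\ref{lem:necessary} also gives $\pi(\M)\le4b\,2^{j+1}h_j$. Thus $h_j\le(192\cdot2^jb/q)^{1/2}$ for every $j$.

At least $h/2$ of the sets in (B2) have size at most $2v/h$. Summing a geometric series,
\[
\frac h2\le\sum_{j:\,2^j\le2v/h}h_j\le\frac{\sqrt{192}}{1-2^{-1/2}}\Big(\frac{2vb}{hq}\Big)^{1/2}\le48\Big(\frac{2vb}{hq}\Big)^{1/2}.
\]
It follows that $b\ge qh^3/(18432\,v)$. The bound on $b^*(G)$ is the case $\alpha=1/p$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dimension}}
\begin{proof}
Write $\pi(\M)=A(\dim\M)\Psi^2(\M)$. Lemma~\ref{lem:necessary} applies with $\alpha=1/4$. For a single vertex it gives $b\ge1/4$, so we may assume $p$ is large. Put $h=\lceil p^{1/3}\rceil$ and $L=\lfloor(p-1)/h\rfloor$. Fix a set $U$ of $hL$ vertices and a vertex $o\notin U$.

Let $\M$ be a model that partitions $U$ into $h$ clusters of size $L$. Let $z$ be given by Lemma~\ref{lem:witness}, and let $\eta$ be the smallest distance between two of its levels. Then
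\[
\Psi^2(\M)=\|z\|^2\ge L\eta^2\,\frac{h(h^2-1)}{12}\ge\frac{L\eta^2h^3}{16}.
\]
Merging the two clusters with closest levels gives a model $\M'$ with $d^2(z,\M')=L\eta^2/2$. Hence $\Psi^2(\M')\ge(1-8h^{-3})\Psi^2(\M)$.

Add the cluster $\{o\}$ to $\M'$ to obtain a model $\M''$ of dimension $h$. Since $\Psi$ is monotone, Lemma~\ref{lem:necessary}(ii) gives
\[
\pi(\M')+4b\ge\pi(\M'')\ge A(h)\Psi^2(\M')\ge(1-8h^{-3})\,\pi(\M).
\]
Using $\pi(\M)\le4bp$ and $h^3\ge p$, we conclude that
\begin{equation}\label{eq:cheap}
\pi(\M)-\pi(\M')\le36b .
\end{equation}

Each such $\M$ has $\binom h2$ merges, of which at least one satisfies \eqref{eq:cheap}. Each merged model arises from the same number of models $\M$, one for each bisection of its cluster of size $2L$. By averaging, there is an $\M'$ for which at least a fraction $2/h^2$ of the bisections satisfy \eqref{eq:cheap}. Let $F\subseteq\{-1,1\}^{2L}$ be the set of balanced sign vectors describing these bisections. For large $p$,
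\[
|F|\ge\frac2{h^2}\binom{2L}{L}\ge\frac{4^L}{p^2}.
\]

Take $\M'$ as the true model, and let $w'$ be the restriction of $w$ to its cluster of size $2L$. The bisection $\sigma$ lowers the squared residual by $\langle\sigma,w'\rangle^2/(2L)$. Reliability therefore requires
\[
X:=\max_{\sigma\in F}\frac{\langle\sigma,w'\rangle}{\sqrt{2L}}\le6\sqrt b
\]
with probability at least $3/4$.

By Hoeffding's inequality, a Hamming ball of radius $L/2$ has at most $4^Le^{-L/4}$ points. So $F$ contains at least $e^{L/4}/p^2\ge e^{L/8}$ points at pairwise Euclidean distance at least $\sqrt{2L}$. Sudakov's inequality states that $N$ vectors at pairwise distance at least $\delta$ have expected Gaussian maximum at least $c\delta\sqrt{\log N}$ \citep[Chapter~5]{wainwright}. It gives $\E X\ge c\sqrt L$.

Since $X$ is a $1$-Lipschitz function of $w'$, Gaussian concentration gives $\Pr(X\le\E X-2)\le e^{-2}$ \citep[Chapter~2]{wainwright}. Hence $6\sqrt b\ge c\sqrt L-2$. The result follows because $L\asymp p^{2/3}$.
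\end{proof}

\subsection{A sufficient condition for reliability}
Put $\lambda=32\log p$. A \emph{block subspace} is defined like a model, except that its clusters need not be connected. Its \emph{classes} are its clusters and the complement of its support.

Fix a true model $\M_*$ and a different model $\T$. Let $\Rf$ be the block subspace whose clusters are the nonempty intersections of a class of $\M_*$ with a class of $\T$, omitting the set outside both supports. Then $\Rf$ contains $\M_*$ and $\T$, and $H(\Rf)=H(\M_*)\cup H(\T)$. Define
\[
j_+=|H(\T)\setminus H(\M_*)|,\qquad j_-=|H(\M_*)\setminus H(\T)|.
\]
A model is determined by its set $H$, so $j_++j_-\ge1$. Moreover, $\M_*$ is cut out of $\Rf$ by $j_+$ constraints, and $\T$ by $j_-$ constraints. Therefore
\begin{equation}\label{eq:codim}
\dim\Rf-\dim\M_*\le j_+,\qquad\dim\Rf-\dim\T\le j_- .
\end{equation}

Inside each cluster of $\T$, mark one largest cluster of $\Rf$. Let $\nu$ be the number of unmarked vertices in the support of $\Rf$. Any $x\in\Rf$ can be turned into an element of $\T$ by changing only these $\nu$ coordinates: copy the marked value within each cluster of $\T$, and put zero outside the support of $\T$. Hence
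\begin{equation}\label{eq:edit}
d^2(x,\T)\le4\nu\|x\|_\infty^2\qquad\text{for all }x\in\Rf .
\end{equation}

Apply this change to a separated mean $\mu\in\M_*$. Each constraint in $H(\M_*)\setminus H(\T)$ is violated before the change and satisfied after it, so it involves an unmarked vertex. A vertex belongs to at most $D+1\le2D$ constraints. Also, every vertex in the support of $\M_*$ but not of $\T$ is unmarked. This gives
\begin{equation}\label{eq:count}
j_-\le2D\nu,\qquad s(\T)\ge s(\M_*)-\nu .
\end{equation}

On a cluster of $\T$, any constant is at distance at least $\sqrt b/2$ from $\mu$ on all but at most one of the clusters of $\Rf$ inside it. Outside the support of $\T$, each nonzero coordinate of $\mu$ contributes at least $b$ to $d^2(\mu,\T)$. Thus $d^2(\mu,\T)\ge b\nu/4$. Writing $W=d^2(w_\Rf,\T)+d^2(w_\Rf,\M_*)$, we obtain
\begin{align}
d^2(y,\T)-d^2(y,\M_*)&=d^2(\mu+w_\Rf,\T)-d^2(w_\Rf,\M_*)\notag\\
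&\ge\tfrac12d^2(\mu,\T)-W\ \ge\ \frac{b\nu}8-W.\label{eq:fit}
\end{align}

\begin{lemma}\label{lem:sufficient}
Suppose there is $K\ge0$ such that
\begin{equation}\label{eq:sufficient}
\pi(\T)-\pi(\M_*)\ge2\lambda j_+-K\nu
\end{equation}
for all pairs of distinct models. Then \eqref{eq:criterion} is reliable at every $b>8(K+2D\lambda)$.
\end{lemma}
\begin{proof}
For each $j\ge1$, at most $(p+|E|)^j\le p^{2j}$ models $\T$ have $j_++j_-=j$. By \eqref{eq:codim}, each of the two terms of $W$ is then chi-squared with at most $j$ degrees of freedom. Since $\Pr(\chi^2_j\ge x)\le2^{j/2}e^{-x/4}$,
\[
\Pr\big(W>\lambda(j_++j_-)\text{ for some }\T\big)\le2\sum_{j\ge1}p^{2j}\,2^{j/2}p^{-4j}\le\frac1p
\]
for $p\ge4$. Outside this event, \eqref{eq:count}, \eqref{eq:fit} and \eqref{eq:sufficient} show that the criterion at $\T$ exceeds its value at $\M_*$ by at least
\[
(b/8-K-2D\lambda)\,\nu+\lambda j_+ .
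\]
This is positive if $\nu\ge1$. If $\nu=0$, then $j_-=0$ by \eqref{eq:count}, so $j_+\ge1$ and it is positive again.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
We first show that, for block subspaces $\M\subseteq\Rf$, the norm \eqref{eq:norm} satisfies
\begin{equation}\label{eq:increment}
\Psi^2(\Rf)-\Psi^2(\M)\ge\frac{|H(\Rf)\setminus H(\M)|}{2\sqrt{pD^3}}.
\end{equation}
One can pass from $\M$ to $\Rf$ by steps that either add a cluster or split a cluster in two. Both sides of \eqref{eq:increment} add up over these steps. It suffices to treat one step $\M'\subset\M''$.

For any subspace $\M'$ we have $\Psi^2(\M')=\max_{\theta\in\M'}\{2\Phi(\theta)-\|\theta\|^2\}$. Let $\theta$ attain this maximum, and let $u\in\M''$ be nonzero and orthogonal to $\M'$. The norm is a sum of absolute values of linear forms. Let $\kappa$ be the sum, evaluated at $u$, of the terms that vanish on $\M'$. The remaining terms are convex, so
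\[
\tfrac12\{\Phi(\theta+tu)+\Phi(\theta-tu)\}\ge\Phi(\theta)+t\kappa\qquad(t\ge0).
\]
Averaging over the two signs gives $\Psi^2(\M'')\ge\Psi^2(\M')+2t\kappa-t^2\|u\|^2$. The best choice of $t$ shows that the increment is at least $\kappa^2/\|u\|^2$.

If the step adds a cluster $B$, take $u=\mathbf 1_B$. Then $\kappa\ge|B|$, so the increment is at least $|B|$. At most $2D|B|$ constraints are newly violated, and \eqref{eq:increment} follows.

Suppose the step splits a cluster into $B_1$ and $B_2$, of sizes $n_1\le n_2$, with $f$ edges between them. These edges are exactly the newly violated constraints. Take $u=\mathbf 1_{B_1}/n_1-\mathbf 1_{B_2}/n_2$. Then
\[
\|u\|^2=\frac1{n_1}+\frac1{n_2},\qquad
\kappa\ge\Big(\frac fD+\frac{n_1n_2}p\Big)\Big(\frac1{n_1}+\frac1{n_2}\Big).
\]
Using $(x+x')^2\ge x^{3/2}(x')^{1/2}$ for $x,x'\ge0$, and the fact that $f$ is an integer,
\[
\frac{\kappa^2}{\|u\|^2}\ge\frac1{n_1}\Big(\frac fD+\frac{n_1^2}p\Big)^2\ge\frac{f^{3/2}}{\sqrt{pD^3}}\ge\frac f{\sqrt{pD^3}} .
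\]
This completes the proof of \eqref{eq:increment}.

The penalty is $\pi=A\Psi^2$ with $A=2na_n=4\lambda\sqrt{pD^3}$. For $\M_*$, $\T$ and $\Rf$ as in the preceding subsection, \eqref{eq:increment} gives
\[
\pi(\Rf)-\pi(\M_*)\ge2\lambda j_+ .
\]
Every coordinate vector has $\Phi$-norm at most $3$, so $\Phi^*(\zeta)\le1$ implies $\|\zeta\|_\infty\le3$. Projection on a block subspace replaces each coordinate by an average or by zero, so $\|\zeta_\Rf\|_\infty\le3$ as well. Lemma~\ref{lem:witness} and \eqref{eq:edit} now give
\[
\pi(\Rf)-\pi(\T)\le36A\nu .
\]
Subtracting the last two displays proves \eqref{eq:sufficient} with $K=36A$. The result follows from Lemma~\ref{lem:sufficient}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:planar}}
\begin{proof}
We prescribe a reliable penalty and then show that it is a squared compatibility constant. Let $\varphi(s)=s\log(ep/s)$, with $\varphi(0)=0$. This function is concave and nondecreasing on $[0,p]$. Put
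\[
A=384\,\chi^2D\lambda\log(ep),\qquad\pi(\M)=A\varphi(s(\M))+2\lambda|H(\M)|.
\]
The increments of $\varphi$ between consecutive integers are at most $\log(ep)$. By \eqref{eq:count}, condition \eqref{eq:sufficient} holds with $K=A\log(ep)+4D\lambda$. So $\pi$ is reliable at $C\chi^2D\log^3p$.

We claim that each nonzero model $\M$ contains a vector $z^\M$ with
\begin{equation}\label{eq:represent}
\|z^\M\|^2=\pi(\M),\qquad d^2(z^\M,\T)\ge\pi(\M)-\pi(\T)\quad\text{for all }\T\in\Mcoll_G .
\end{equation}
Granting this, define $\Phi(\theta)=\max_\M|\langle z^\M,\theta\rangle|$. This is a norm, because the models supported on one vertex contribute nonzero multiples of all coordinate vectors. By \eqref{eq:represent}, $\|(z^\M)_\T\|^2\le\pi(\T)$, with equality when $\M=\T$. Hence
\[
\Psi^2(\T)=\max_\M\|(z^\M)_\T\|^2=\pi(\T),
\]
and the theorem holds with $a_n=1/(2n)$.

To construct $z=z^\M$, let $S$ be the support of $\M$, and put $s=|S|$ and $\ell=\log(ep/s)\ge1$. Color the clusters by $1,\dots,\chi$ as in (B3). For $i\in S$, let $x_i$ be the color of its cluster divided by $4\chi$, and let $\bar x$ be the average of the $x_i$ over $S$. Set $z_i=0$ outside $S$, and define $z_i>0$ on $S$ by
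\[
z_i^2=A(\ell+x_i-\bar x)+\frac{2\lambda|H(\M)|}{s}.
\]
Here $|x_i-\bar x|\le1/4$, and the last term is at most $4D\lambda\le A/96$. Thus $z$ is well defined and
\begin{equation}\label{eq:window}
A(\ell-\tfrac12)\le z_i^2\le A(\ell+\tfrac12)\qquad(i\in S).
\end{equation}
By construction, $z\in\M$ and $\|z\|^2=\pi(\M)$.

If an edge $ij$ joins two different clusters, then $|z_i^2-z_j^2|\ge A/(4\chi)$, while $(z_i+z_j)^2\le6A\log(ep)$. Consequently
\begin{equation}\label{eq:jump}
(z_i-z_j)^2\ge\frac{A}{96\chi^2\log(ep)}=4D\lambda .
\end{equation}
If an edge joins $S$ to its complement, the squared difference is at least $A/2$. So \eqref{eq:jump} holds for every edge in $H(\M)$.

Fix $\T$, and let $J$ be the set of vertices of $S$ outside the support of $\T$. Split $H(\M)\setminus H(\T)$ into the set $H_1$ of constraints involving a vertex of $J$ and the remaining set $H_2$. Every element of $H_2$ is an edge with both ends outside $J$. Since $s(\T)\ge s-|J|$,
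\begin{equation}\label{eq:saving}
\pi(\M)-\pi(\T)\le A\{\varphi(s)-\varphi(s-|J|)\}+2\lambda|H_1|+2\lambda|H_2| .
\end{equation}

Let $r=z-z_\T$. For $ij\in H_2$, the vector $z_\T$ has equal values at $i$ and $j$. By \eqref{eq:jump}, $4D\lambda\le(r_i-r_j)^2\le2r_i^2+2r_j^2$. Each vertex lies on at most $D$ edges, so summing gives
\begin{equation}\label{eq:outside}
\sum_{i\notin J}r_i^2\ge2\lambda|H_2| .
\end{equation}
On $J$ we have $r=z$. In view of \eqref{eq:saving} and \eqref{eq:outside}, it remains to prove
\begin{equation}\label{eq:inside}
\sum_{i\in J}z_i^2\ge A\{\varphi(s)-\varphi(s-|J|)\}+2\lambda|H_1| .
\end{equation}

Suppose $|J|\le s/2$. The average slope of $\varphi$ on $[s/2,s]$ is $\ell-\log2$. By concavity, $\varphi(s)-\varphi(s-|J|)\le|J|(\ell-\log2)$. Then \eqref{eq:window} gives
\[
\sum_{i\in J}z_i^2-A\{\varphi(s)-\varphi(s-|J|)\}\ge A|J|(\log2-\tfrac12)\ge4D\lambda|J|\ge2\lambda|H_1| .
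\]
Suppose instead that $|J|>s/2$. Then $\varphi(s-|J|)\ge(s-|J|)(\ell+\log2)$, so \eqref{eq:window} gives $\sum_{i\in S\setminus J}z_i^2\le A\varphi(s-|J|)$. Subtracting this from $\|z\|^2=A\varphi(s)+2\lambda|H(\M)|$ yields \eqref{eq:inside}, since $H_1\subseteq H(\M)$. This proves \eqref{eq:represent}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:benchmark}}
\begin{proof}
In (i) the rescaled penalty is $\pi(\M)=2\lambda|H(\M)|$. By \eqref{eq:count}, Lemma~\ref{lem:sufficient} applies with $K=4D\lambda$.

In (ii) it is $\pi(\M)=\lambda\sum_B\varphi(|B|)$, which is defined for all block subspaces. Let $\nu'$ be defined like $\nu$ with the roles of $\M_*$ and $\T$ exchanged. Then $\nu+\nu'\ge1$, since otherwise $\M_*=\Rf=\T$.

Splitting a cluster of size $m$ into parts of sizes $n_1\ge n_2\ge\cdots$ raises $\pi/\lambda$ by $\sum_kn_k\log(m/n_k)$. The first term lies between $0$ and $m-n_1$. Each other term lies between $n_k\log2$ and $n_k\log p$. Adding a cluster of size $m$ raises $\pi/\lambda$ by an amount between $m$ and $m\log(ep)$. Therefore
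\[
\pi(\Rf)-\pi(\M_*)\ge\lambda\nu'\log2,\qquad\pi(\Rf)-\pi(\T)\le\lambda\nu\log(ep).
\]

With probability at least $1-1/p$ we have $\|w\|_\infty^2\le4\log p$. On this event, \eqref{eq:edit} and its counterpart for $\M_*$ give $W\le\lambda(\nu+\nu')/2$ for every $\T$. By \eqref{eq:fit}, the criterion at $\T$ exceeds its value at $\M_*$ by at least
\[
\{b/8-\lambda/2-\lambda\log(ep)\}\,\nu+\lambda(\log2-\tfrac12)\,\nu' .
\]
This is positive when $b\ge16\lambda\log(ep)$.
\end{proof}

\end{document}
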